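# Deep Convergence of Gradient-Enhanced Bayesian Optimization with a Bounded Condition Number and Maximum Likelihood Hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-enhanced Gaussian processes are used as surrogates in the optimization of expensive functions. A diagonal preconditioner and a nugget keep the condition number of their covariance matrices below a threshold $\kappa$. Optimizers built in this way have been observed to converge deeply, although the nugget acts as noise and the length scales are re-estimated at every step. In this paper deep convergence is proven and its rate is determined. The optimizer uses the Gaussian kernel, selects its hyperparameters by maximum likelihood, and minimizes the posterior mean in a trust region that is periodically recentred. Near a nondegenerate minimizer of any twice continuously differentiable function of $d$ variables, every $50(d+1)$ evaluations reduce the norm of the gradient by a fixed power of $\kappa$. The threshold only needs to be polynomial in $d$ and in the ratio of the Hessian bounds. The objective does not have to lie in the Hilbert space of the kernel, and the evaluation points may be collinear or collocated. The dependence on $d$ and $\kappa$ is sharp: for the isotropic kernel, the best worst-case reduction factor per evaluation is $\kappa^{-\Theta(1/d)}$. If no points are discarded, the attainable exponent of $\kappa$ saturates at exactly $1/2$.

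## 1 Introduction

In many design problems the objective is expensive to evaluate, while its gradient is available at little extra cost. A gradient-enhanced Gaussian process (GP) combines both types of data in one surrogate, and a Bayesian optimizer uses this surrogate to select the next evaluation point. For such an optimizer to replace a quasi-Newton method, it must reduce the optimality, i.e. the norm of the gradient, by many orders of magnitude in a small number of evaluations.

The evaluation points cluster as the optimizer converges, which makes the covariance matrix nearly singular. One remedy is to remove points until the matrix is well conditioned [4]. Marchildon and Zingg [10] instead scale the matrix to have a unit diagonal and add a nugget. This bounds its condition number by a threshold $\kappa$ for all points and hyperparameters. Their optimizer, which minimizes the posterior mean with maximum likelihood hyperparameters, reaches an optimality below $10^{-12}$ on the Rosenbrock function. In [11] they find that it helps to keep only local data, and that the resulting optimizer is competitive with quasi-Newton methods. These findings are numerical. They leave open whether a bounded condition number permits deep convergence in general, and what it costs.

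Existing theory does not answer these questions. For local Bayesian optimization with a fixed kernel, sublinear rates are proven in [14, 22], and convergence of a gradient-enhanced trust-region method is proven in [19]. Faster rates have been obtained with specially designed points, either refined lattices [5] or batches of order $d^2$ function values [17]. These analyses assume that the objective is a sample of the GP or belongs to its reproducing kernel Hilbert space (RKHS). Rates with estimated hyperparameters are known for global optimization and for space-filling designs [3, 18, 21], typically with the estimates confined to a fixed compact set. Such a set is unsuitable here, since the relevant length scale tends to zero with the error. The maximum likelihood length scale and its flat limit are studied in [2, 9, 13], but not the convergence of an optimizer that uses them.

This paper proves three results for a restarted form of the optimizer of [10].

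1. For any $C^2$ objective, a cycle of $50(d+1)$ evaluations near a nondegenerate minimizer reduces the optimality by a fixed power of $\kappa$ (Theorem 3). With a Lipschitz Hessian, and a threshold that is raised gradually to $\kappa$, an optimality of $\mathrm{tol}$ is reached in
$$
O\left(d\,\log\log\frac1{\mathrm{tol}}+d\,\frac{\log(1/\mathrm{tol})}{\log\kappa}\right)
$$
evaluations. The first term has the form known for Broyden's method [6]. The second is the cost of bounding the condition number.
2. Longer cycles achieve a reduction factor of $\kappa^{-1/2+\zeta}$ for any $\zeta>0$, with a cycle length independent of $\kappa$ (Theorem 3).
3. For the isotropic kernel, neither the order $d$ of the cycle length nor the exponent $1/2$ can be improved (Theorem 4).

To our knowledge, these are the first convergence rates for a gradient-enhanced Bayesian optimizer with maximum likelihood length scales. They follow from bounds on the prediction error that hold for every sequence of evaluation points (Theorems 1 and 2).

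The main step is to show that a poorly predicted gradient makes all $d+1$ new observations informative, even after the hyperparameters have changed. Too many informative observations contradict the optimality of the likelihood. Three known ideas are used. The first is the "be the leader" argument of online learning [8]. The second is the use of a determinant as a potential, as in [7, 15]. The third is the bound on Schur products of Vybíral [20], which we extend to gradients and polynomials.

Section 2 gives the notation and Section 3 defines the GP and the optimizer. Section 4 relates prediction errors to the covariance matrix, and Section 5 bounds these errors. The convergence results are in Section 6 and the conclusions in Section 7. The longer auxiliary proofs are in the appendix.

## 2 Notation

Matrices are written in sans-serif capitals, and $\preceq$ is the positive semidefinite order. The Euclidean and Frobenius norms are denoted by $|\cdot|$. The closed unit ball of $\mathbb R^d$ is $B$, the coordinate vectors are $\mathbf e_i$, and $\mathbf 1$ is the vector of ones. We write
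$$
D=d+1,\qquad T=\log\kappa,\qquad \log_+=\max(\log,0),
$$
where $\kappa\ge2$. For $\gamma\in(0,\infty)^d$ we set $\Gamma=\operatorname{diag}(\gamma)$, $\bar\gamma=\max_i\gamma_i$ and $\underline\gamma=\min_i\gamma_i$.

The parameters $A$, $m$, $p$ and $\chi$ are introduced below. The letter $Z$ denotes a constant of the form $C_A(dm\chi)^C$, which may change between occurrences. Here $C$ depends only on $p$, and $C_A$ only on $A$ and $p$. In particular, $Z$ never depends on $\kappa$, on $\gamma$, or on the evaluation points.

## 3 Gaussian process

### 3.1 Preconditioned covariance matrix

The Gaussian kernel is $k_\gamma(x,y)=e^{-|\Gamma(x-y)|^2/2}$. Its RKHS is $\mathcal H_\gamma$, with norm $\|\cdot\|$. Let $\mathsf K_n$ be the $nD\times nD$ kernel matrix of the values and gradients at $x_1,\dots,x_n$, and let $\mathsf P^2$ be its diagonal. The preconditioned matrix $\tilde{\mathsf K}_n=\mathsf P^{-1}\mathsf K_n\mathsf P^{-1}$ is the Gram matrix of the functionals
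$$
J_jh=\big(h(x_j),\ \Gamma^{-1}\nabla h(x_j)\big),\qquad j\le n .
$$
The covariance matrix of [10] is $\sigma^2(\mathsf K_n+\eta_n\mathsf P^2)$, and the matrix that is factorized is $\tilde{\mathsf K}_n+\eta_n\mathsf I$. We allow any nuggets that are independent of $\gamma$, nondecreasing in $n$, and satisfy
$$
\frac1\kappa\le\eta_n\le\frac{nD}{\kappa-1}. \tag{1}
$$
This includes both the trace nugget and the Gershgorin nugget of [10], each of which bounds the condition number by $\kappa$.

### 3.2 Evaluating the Gaussian process

With a constant prior mean $\beta$ selected by maximum likelihood, the posterior mean is $\mu_n=\beta+h$, where $(\beta,h)$ attains
$$
Q_n(\gamma)=\min_{\beta\in\mathbb R,\ h\in\mathcal H_\gamma}\ \|h\|^2+\frac1{\eta_n}\sum_{j\le n}|J_j(\beta+h-f)|^2. \tag{2}
$$
The maximum likelihood variance is $\sigma^2=Q_n/(nD)$. Maximizing the likelihood over $\gamma$ is then the same as minimizing
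$$
\ell_n(\gamma)=nD\log Q_n(\gamma)+\log\det(\mathsf K_n+\eta_n\mathsf P^2). \tag{3}
$$
For a trust region of unit radius, we minimize over
$$
\mathcal G_A=\{\gamma:\ \bar\gamma\le A\min(\underline\gamma,1)\},\qquad A\ge1. \tag{4}
$$
The length scales $1/\gamma_i$ may thus be arbitrarily long, but they are at least $1/A$ and their ratios are at most $A$. The case $A=1$ is the isotropic kernel. Section 6.2 shows how this constraint can be removed.

### 3.3 The optimizer

**Algorithm 1.** Select a starting point $z_0$, a cycle length $m$, and parameters $\kappa$, $A$ and $\Lambda>0$. For $t=0,1,\dots$, while $\nabla f(z_t)\ne0$:

1. Let $B_t$ be the closed ball with centre $z_t$ and radius $\Delta_t=\Lambda|\nabla f(z_t)|$.
2. Start a new data set with $x_1=z_t$. Optionally add any points $x_2,\dots,x_{n_0}\in B_t$, with $n_0\le2D$, such as points from earlier cycles. Otherwise $n_0=1$.
3. For $n=n_0,\dots,m-1$, minimize $\ell_n(\gamma)$ subject to $\Delta_t\gamma\in\mathcal G_A$. Then evaluate $f$ and $\nabla f$ at a point $x_{n+1}\in B_t$ such that
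$$
\nabla\mu_n(x_{n+1})\cdot(y-x_{n+1})\ge0\qquad\text{for all }y\in B_t. \tag{5}
$$
4. Let $z_{t+1}$ be a point among $x_1,\dots,x_m$ with the smallest optimality.

Every local or global minimizer of $\mu_n$ on $B_t$ satisfies Eq. (5).

Suppose that $f(x)$ is replaced by $af(z+\Delta x)+b$ with $a>0$, the points are transformed accordingly, and $\gamma$ is replaced by $\Delta\gamma$. Then $\tilde{\mathsf K}_n$ is unchanged, $Q_n$ is multiplied by $a^2$, and $\ell_n$ changes by a constant. Every cycle can therefore be analyzed on the unit ball. This invariance is due to the preconditioner, and it fails for the regularization $\mathsf K_n+\eta\mathsf I$.

## 4 Prediction errors and the covariance matrix

Sections 4 and 5 concern an arbitrary sequence of points, under the following assumption.

**Assumption 1.** The points $x_1,\dots,x_m$ lie in $B$, and $|\nabla f(x_1)|\ge1/\chi$ with $\chi\ge1$. There is a polynomial $q$ of degree at most $p$, where $p\ge2$, whose coefficients lie in $[-1,1]$ and which satisfies $|f-q|\le\kappa^{-1/2}$ and $|\nabla f-\nabla q|\le\kappa^{-1/2}$ on $B$.

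### 4.1 Polynomial data

Let $\mathcal F_s$ be the RKHS of $e^{sx\cdot y}$. For $F=\sum_\alpha F_\alpha x^\alpha$ and $h=e^{-|\Gamma x|^2/2}F$, the norms are [16]
$$
\|F\|_s^2=\sum_\alpha\frac{\alpha!\,F_\alpha^2}{s^{|\alpha|}},\qquad
\|h\|^2=\sum_\alpha\frac{\alpha!\,F_\alpha^2}{\gamma^{2\alpha}},\qquad\text{so}\qquad
\|F\|_{\bar\gamma^2}\le\|h\|\le\|F\|_{\underline\gamma^2}. \tag{6}
$$
Restriction to the diagonal is a contraction from the tensor product of two RKHSs to the RKHS of the product kernel [1]. This fact, Eq. (6) and the reproducing property give, respectively,
$$
\|FG\|_{s+s'}\le\|F\|_s\|G\|_{s'},\qquad
\|\partial_iF\|_{2s}\le\sqrt s\,\|F\|_s,\qquad
\max_B|F|\le e^{s/2}\|F\|_s. \tag{7}
$$

No nonzero polynomial belongs to $\mathcal H_\gamma$. The following lemma shows that its data can nevertheless be matched with a small norm, regardless of the geometry of the points.

**Lemma 1.** For every $\gamma$ and every polynomial $\pi=\sum_\alpha\pi_\alpha x^\alpha$, there is $h_\pi\in\mathcal H_\gamma$ with the same values and gradients as $\pi$ at $x_1,\dots,x_m$, and
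$$
\|h_\pi\|\le\sqrt m\sum_\alpha|\pi_\alpha|\,\big[mD(1+1/\underline\gamma)\big]^{|\alpha|}.
$$

*Proof.* See Section A.1. ∎

It follows that, for $\gamma\in\mathcal G_A$ and $n\le m$,
$$
Z^{-1}\bar\gamma^{-2}\le Q_n(\gamma)\le Z\bar\gamma^{-2p}. \tag{8}
$$
For the upper bound, insert $\beta=0$ and $h=h_q$ in Eq. (2). The lower bound follows from $|\Gamma^{-1}\nabla f(x_1)|\le(1+\sqrt{\eta_n})\sqrt{Q_n}$.

The lower bound implies that $\ell_n\to\infty$ as $\bar\gamma\to0$ in $\mathcal G_A$, so $\ell_n$ has a minimizer. We denote any minimizer by $\gamma^{(n)}$ and its posterior mean by $\mu_n$. The prediction error at the next point is
$$
\varepsilon_n=|\nabla\mu_n(x_{n+1})-\nabla f(x_{n+1})| .
$$

### 4.2 Changing the length scale

The next lemma bounds how quickly variances can decrease as the length scale grows. The dual norm of $\mathcal F_s$ is also denoted by $\|\cdot\|_s$, and $\delta_x$ is evaluation at $x$.

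**Lemma 2.** Let $s,s'>0$, and let $\lambda$ be a linear combination of values and first derivatives at $x_1,\dots,x_m$.

(a) We have $\|\lambda\|_s^2\le2e^{9s}\max(1,9s/s')^{\nu}\|\lambda\|_{s'}^2$ with $\nu=2m$. If $\lambda$ involves only values, this holds with $\nu=m$.

(b) If $\lambda=\sum_jc_j\delta_{x_j}$, then for every integer $r\ge0$ and every $\varrho\ge1$,
$$
\|\lambda\|_s^2\le\max(1,s/s')^r\|\lambda\|_{s'}^2+m|c|^2\varrho^{-r}e^{\varrho s}.
$$

*Proof.* See Section A.2. ∎

### 4.3 The information in a poorly predicted point

Let $\mathsf C_k(\gamma)$ be the posterior covariance of $J_{k+1}$ given $J_1,\dots,J_k$, with unit prior variance and nugget $1/\kappa$. Its standard variational form is
$$
c^\top\mathsf C_kc=\sup_{h\in\mathcal H_\gamma}\frac{(c\cdot J_{k+1}h)^2}{\mathcal E_k(h)},\qquad
\mathcal E_k(h)=\|h\|^2+\kappa\sum_{j\le k}|J_jh|^2. \tag{9}
$$
We measure the information per observation at $x_{k+1}$ by
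$$
I_k(\gamma)=\frac1D\log\det(\mathsf I+\kappa\,\mathsf C_k(\gamma))\ge0 .
$$
We also use the gradient-free predictive variance in $\mathcal F_s$, in its primal and dual forms:
$$
v_k(s)=\min_{c_{k+1}=1}\Big\{\Big\|\sum_{j\le k+1}c_j\delta_{x_j}\Big\|_s^2+\frac{|c|^2}{\kappa}\Big\}
=\frac1\kappa+\sup_w\frac{w(x_{k+1})^2}{\|w\|_s^2+\kappa\sum_{j\le k}w(x_j)^2}. \tag{10}
$$

**Lemma 3.** For $\gamma\in\mathcal G_A$ we have $I_k(\gamma)\ge T+2\log v_k(\underline\gamma^2/3)-\log Z$.

*Proof.* Put $s=\underline\gamma^2/3$ and $v=v_k(s)$. If $v\le2/\kappa$, the claim follows from $I_k\ge0$. Otherwise Eq. (10) provides $w$ with
$$
\|w\|_s\le1,\qquad |w(x_j)|\le\kappa^{-1/2}\ \ (j\le k),\qquad w(x_{k+1})^2\ge v/2 .
$$
Define $\pi_0=1$, $\pi_i=\gamma_i\,\mathbf e_i\cdot(x-x_{k+1})$, and
$$
g_i=e^{-|\Gamma x|^2/2}\,w^2\pi_i,\qquad i=0,\dots,d .
$$
By Eqs. (6) and (7), $\|g_i\|\le\|\pi_i\|_s\le2A$, and $|\Gamma^{-1}\nabla w|\le Z$ on $B$. Every term of $J_jg_i$ contains a factor $w(x_j)$, so $\mathcal E_k(g_i)\le Z$.

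The matrix $\mathsf G$ with columns $J_{k+1}g_i$ is triangular. Its diagonal entries all equal $e^{-|\Gamma x_{k+1}|^2/2}w(x_{k+1})^2\ge v/Z$. Applying Eq. (9) to each $g_i$ and summing gives $\mathsf G\mathsf G^\top\preceq Z\mathsf C_k$. Hence $\det\mathsf C_k\ge(v^2/Z)^D$. ∎

The following proposition turns an error made with one set of hyperparameters into information measured with another.

**Proposition 1.** Let $\gamma=\gamma^{(k)}$, let $\gamma'\in\mathcal G_A$, and suppose that $\varepsilon_k\ge2\kappa^{-1/2}$.

(a) If $p=2$, then
$$
I_k(\gamma')\ge0.99\,T+4\log(\varepsilon_k\bar\gamma)-4m\log_+(\bar\gamma/\bar\gamma')-\log Z .
$$

(b) For every $p$,
$$
D\,I_k(\gamma')\ge T+2\log(\varepsilon_k\bar\gamma^p\bar\gamma')-4m\log_+(\bar\gamma/\bar\gamma')-m\log Z .
$$

*Proof.* Write $\mu_k=\beta+h$. By Eqs. (2) and (8), both $\|h\|$ and $|\beta|$ are at most $Z\bar\gamma^{-p}$. Using Lemma 1, set $g=\bar\gamma^p(h-h_{q-\beta})$. This function has the same data as $\bar\gamma^p(\mu_k-q)$ at all the points. Therefore
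$$
\mathcal E_k(g)\le Z,\qquad|\nabla g(x_{k+1})|\ge\varepsilon_k\bar\gamma^p/2. \tag{11}
$$
Write $g=e^{-|\Gamma x|^2/2}F$, so that $\|F\|_{\bar\gamma^2}\le Z$.

(a) Select $i$ for which $|\partial_ig(x_{k+1})|$ is largest, and put
$$
w=\bar\gamma^{-1}e^{|\Gamma x|^2/2}\partial_ig=\bar\gamma^{-1}\big(\partial_iF-\gamma_i^2(\mathbf e_i\cdot x)F\big),\qquad s=2\bar\gamma^2 .
$$
Eqs. (7) and (11) give $\|w\|_s\le Z$, $|w(x_j)|\le Z\kappa^{-1/2}$ for $j\le k$, and $|w(x_{k+1})|\ge\varepsilon_k\bar\gamma/Z$. Thus $v_k(s)\ge(\varepsilon_k\bar\gamma)^2/Z$.

Let $s'=(\underline\gamma')^2/3$. Then $s\le2A^2$ and $9s/s'\le54A^2(\bar\gamma/\bar\gamma')^2$. Set
$$
\tau=\frac1{200\log(54A^2)},\qquad r=\min(m,\lceil\tau T\rceil).
$$
If $r=m$, apply Lemma 2(a). Otherwise apply Lemma 2(b) with $\varrho=e^{1/\tau}$, for which $\varrho^{-r}\le1/\kappa$. In both cases the first form of Eq. (10) gives $v_k(s)\le Z\max(1,9s/s')^rv_k(s')$. Hence
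$$
\log v_k(s')\ge2\log(\varepsilon_k\bar\gamma)-\frac T{200}-2m\log_+(\bar\gamma/\bar\gamma')-\log Z .
$$
Lemma 3, applied to $\gamma'$, now gives (a).

(b) The smallest $\mathcal F_{s'}$ norm of a function with the same data as $F$ is $\sup_\lambda|\lambda F|/\|\lambda\|_{s'}$. Apply Lemma 2(a) with $s=\bar\gamma^2$ and $s'=(\underline\gamma')^2$. It provides such a function $F'$ with
$$
\|F'\|_{s'}^2\le Z^m\max(1,\bar\gamma/\bar\gamma')^{4m}.
$$
Put $g'=e^{-|\Gamma'x|^2/2}F'$. At each $x_j$, the value and gradient of $g'$ are obtained from those of $g$ by a linear map. This map and its inverse have norm at most $Z$. With the hyperparameters $\gamma'$, Eq. (11) therefore gives
$$
\mathcal E_k(g')\le Z^m\max(1,\bar\gamma/\bar\gamma')^{4m}(\bar\gamma')^{-2},\qquad|J_{k+1}g'|\ge\varepsilon_k\bar\gamma^p/Z .
$$
By Eq. (9), the largest eigenvalue of $\mathsf C_k(\gamma')$ is at least $|J_{k+1}g'|^2/\mathcal E_k(g')$, which proves (b). ∎

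## 5 Bounding the prediction error

### 5.1 Two bounds on the optimized likelihood

We normalize Eq. (3) as
$$
\mathcal L_n=\frac{\ell_n}D+nT=n\psi_n+\frac1D\log\det\big(\kappa(\tilde{\mathsf K}_n+\eta_n\mathsf I)\big),\qquad
\psi_n=\log Q_n+\frac2D\sum_i\log\gamma_i ,
$$
and write $\mathcal L_n^*=\mathcal L_n(\gamma^{(n)})$. The determinant term is nonnegative by Eq. (1). Together with Eq. (8), this gives on $\mathcal G_A$
$$
\frac{\mathcal L_n}n\ge\psi_n\ge\log(\bar\gamma^2Q_n)+\frac2D\log\frac1{\bar\gamma}-2\log A\ge\frac2D\log\frac1{\bar\gamma}-\log Z. \tag{12}
$$
In particular, $\psi_n\ge-\log Z$.

An upper bound follows by comparison with a nearly flat kernel.

**Lemma 4.** For every integer $r\ge1$,
$$
\mathcal L_n^*\le\left[\frac nr\Big(p-\frac dD\Big)+\frac1D\binom{d+r}r\right]T+n\log Z .
$$

*Proof.* Take $\gamma=\gamma_0\mathbf 1$ with $\gamma_0=\kappa^{-1/(2r)}$. By Eq. (8), $\psi_n\le(p-d/D)T/r+\log Z$.

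In the variable $y=\gamma_0x$, the functions $\phi_\alpha=e^{-|y|^2/2}y^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H_\gamma$. They satisfy $\partial\phi_\alpha/\partial y_i=\sqrt{\alpha_i}\,\phi_{\alpha-\mathbf e_i}-y_i\phi_\alpha$. Those with $|\alpha|\le r$ contribute a matrix of rank at most $\binom{d+r}r$ to $\tilde{\mathsf K}_n$. The others contribute a positive semidefinite matrix whose diagonal entries are at most
$$
4\sum_{j\ge r}\frac{(j+1)\gamma_0^{2j}}{j!}\le\frac{8e}\kappa .
$$
Thus all eigenvalues of $\kappa(\tilde{\mathsf K}_n+\eta_n\mathsf I)$ are at most $Z\kappa$, and all but $\binom{d+r}r$ of them are at most $Z$. ∎

The lower bound charges the information at each step to the hyperparameters of a suitable later step.

**Lemma 5.** Let $S\subset\{1,\dots,m\}$ have largest element $n$, and suppose that $\bar\gamma^{(k)}\ge\theta$ for $k\in S$. Then each $k\in S'=S\setminus\{n\}$ can be assigned an index $k^+\in S$ such that
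$$
\sum_{k\in S'}\log_+\frac{\bar\gamma^{(k)}}{\bar\gamma^{(k^+)}}\le\log\frac A\theta,\qquad
\sum_{k\in S'}I_k(\gamma^{(k^+)})\le\mathcal L_n^*+m\log Z .
$$

*Proof.* Let $k^+$ be the last index $j\in S\cap(k,n]$ at which $\bar\gamma^{(j)}$ is largest. Put $k_0=\min S$ and $k_i=k_{i-1}^+$, until $n$ is reached. Then $k^+=k_i$ for $k_{i-1}\le k<k_i$.

Only the indices $k_i$ can contribute to the first sum. The numbers $\bar\gamma^{(k_i)}$ lie in $[\theta,A]$ and decrease for $i\ge1$. The sum therefore telescopes to at most $\log(A/\theta)$.

For the second sum, fix $\gamma$ and indices $a<b$. Eq. (2) gives $Q_b\ge(\eta_a/\eta_b)Q_a$. Successive Schur complements, which increase with the nugget, give
$$
\det(\tilde{\mathsf K}_b+\eta_b\mathsf I)\ge\det(\tilde{\mathsf K}_a+\eta_a\mathsf I)\prod_{k=a}^{b-1}\det(\mathsf C_k+\mathsf I/\kappa).
$$
Since $\psi_b\ge-\log Z$, it follows that
$$
\mathcal L_b(\gamma)\ge\mathcal L_a(\gamma)+\sum_{k=a}^{b-1}I_k(\gamma)-m\log\frac{\eta_b}{\eta_a}-(b-a)\log Z .
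$$
Take $a=k_{i-1}$, $b=k_i$ and $\gamma=\gamma^{(b)}$, and use $\mathcal L_a(\gamma)\ge\mathcal L_a^*$. Summing over $i$ gives the claim, because $I_k\ge0$, $\eta_m/\eta_1\le Z$, and $\mathcal L_{k_0}^*\ge-m\log Z$. ∎

### 5.2 An accurate prediction within $O(d)$ steps

**Theorem 1.** There are an absolute constant $C$ and a constant $C_A$, depending only on $A$, with the following property. If Assumption 1 holds with $p=2$, $m=50D$ and $\kappa\ge C_A(d\chi)^C$, then
$$
\min_{2D\le k<m}\varepsilon_k\le\kappa^{-1/200}.
$$

*Proof.* Put $\delta=\kappa^{-1/200}$ and $\theta=\delta^2$. Suppose that $\varepsilon_k>\delta$ for all $48D$ indices $2D\le k<m$. Lemma 4 with $r=2$ reads
$$
\mathcal L_k^*\le\frac{d+2}{2D}(k+D)T+k\log Z. \tag{13}
$$

*Step 1: the surrogate fits the observed gradients.* Let $\gamma=\gamma^{(k)}$ and $W=\bar\gamma\sqrt{Q_k}$. Eq. (8) gives $1/\bar\gamma\ge W/Z$. Eq. (12) then gives
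$$
\frac{\mathcal L_k^*}k\ge\frac{2(d+2)}D\log W-\log Z .
$$
Comparing with Eq. (13) and using $k\ge2D$, we obtain $W\le Z\kappa^{3/8}$. By Eq. (2),
$$
|\nabla(\mu_k-f)(x_j)|\le\sqrt{\eta_k}\,W\le Z\kappa^{-1/8}\le Z\theta,\qquad j\le k. \tag{14}
$$

*Step 2: fewer than $3D$ of the indices have $\bar\gamma^{(k)}<\theta$.* Let $k$ be such an index and write $\mu_k=\beta+h$. We have $\|h\|\le Z\bar\gamma^{-2}$. The reproducing property gives $|\partial^\alpha h|\le\sqrt{15}\,\bar\gamma^{|\alpha|}\|h\|$ for $|\alpha|\le3$. The second derivatives of $\mu_k-q$ are therefore bounded by $Z$, and its third derivatives by $Z\theta$.

Select $i$ with $|\partial_i(\mu_k-f)(x_{k+1})|>\delta/\sqrt d$, and write $\hat x=(1,x)$. By Taylor's theorem, $\partial_i(\mu_k-f)$ is within $Z\theta$ on $B$ of an affine function $a\cdot\hat x$ with slope at most $Z$. Using Eq. (14), we find for $\kappa\ge Z$ that
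$$
|a|\le Z,\qquad|a\cdot\hat x_j|\le Z\theta\ \ (j\le k),\qquad|a\cdot\hat x_{k+1}|\ge\delta/Z .
$$
Let $\mathsf V_k=\theta^2\mathsf I+\sum_{j\le k}\hat x_j\hat x_j^\top$. Then
$$
\frac{\det\mathsf V_{k+1}}{\det\mathsf V_k}=1+\hat x_{k+1}^\top\mathsf V_k^{-1}\hat x_{k+1}\ge\frac{(a\cdot\hat x_{k+1})^2}{a^\top\mathsf V_ka}\ge\frac{\delta^{-2}}Z .
$$
All other ratios are at least one, while $\det\mathsf V_m/\det\mathsf V_0\le(Z\delta^{-4})^D$. If there were $3D$ such indices, we would have $\delta^{-6}\le Z\delta^{-4}$. This is false for $\kappa\ge Z$.

*Step 3: the remaining indices contradict Eq. (13).* Let $S$ be the set of indices $2D\le k<m$ with $\bar\gamma^{(k)}\ge\theta$, and let $n=\max S$. By Step 2, $S$ has at least $45D+1$ elements. For each of them,
$$
0.99\,T+4\log(\varepsilon_k\bar\gamma^{(k)})\ge0.99\,T+12\log\delta=0.93\,T .
$$
Proposition 1(a) and Lemma 5 give
$$
\mathcal L_n^*\ge45D\cdot0.93\,T-4m\log(A/\theta)-m\log Z\ge39.85\,DT-m\log Z .
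$$
Since $(d+2)/(2D)\le3/4$, Eq. (13) gives $\mathcal L_n^*\le38.25\,DT+m\log Z$. These bounds are incompatible for $\kappa\ge Z$. ∎

### 5.3 Predictions at the level of the nugget

With more points, the error approaches the square root of the nugget. The following theorem holds for every polynomial degree. After scaling, it applies to the Rosenbrock function on any ball.

**Theorem 2.** For every $\zeta\in(0,1/2)$ there is $m=m(d,p,\zeta)$ with the following property. If Assumption 1 holds and $\kappa$ exceeds a threshold depending only on $d,p,\zeta,A,\chi$, then
$$
\min_{2D\le k<m}\varepsilon_k\le\kappa^{-1/2+\zeta}.
$$

*Proof.* Select $r$ so large that $b=D(p+1)/r$ satisfies $(p+6)b<\zeta/2$. Let $m$ be even, with $m\ge4D$ and $m\ge2r\binom{d+r}r$. Put $S=\{m/2,\dots,m-1\}$. In this proof, $O(1)$ terms are independent of $\kappa$.

For $n\in S$, Lemma 4 gives $D\mathcal L_n^*\le bnT+O(1)$. Eq. (12) then gives $\bar\gamma^{(n)}\ge\theta=\kappa^{-b}$ for large $\kappa$.

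Suppose that $\varepsilon_k>\kappa^{-1/2+\zeta}$ for all $k\in S$. Proposition 1(b) and Lemma 5 imply
$$
(m/2-1)\big(2\zeta-2(p+1)b\big)T-4mbT\le mbT+O(1).
$$
Since $m/4\le m/2-1\le m/2$, this gives $\zeta/2\le(p+6)b+O(1/T)$, which is false for large $\kappa$. ∎

## 6 Convergence of the optimizer

### 6.1 Deep convergence

**Theorem 3.** Let $f$ be twice continuously differentiable near a stationary point $x^*$, with
$$
\Lambda^{-1}\mathsf I\preceq\nabla^2f\preceq L\mathsf I \tag{15}
$$
there. Put $\chi=\Lambda L$. There is a threshold $\kappa_0=C_A(d\chi)^C$, with $C$ absolute, such that the following statements hold for $\kappa\ge\kappa_0$.

(a) Let $m\ge50(d+1)$, and let $z_0$ be sufficiently close to $x^*$. Then every run of Algorithm 1 satisfies
$$
|\nabla f(z_{t+1})|\le\chi^2\kappa^{-1/200}\,|\nabla f(z_t)|\qquad\text{for all }t .
$$
If $f$ is quadratic, $z_0$ is arbitrary.

(b) If $m\ge m(d,2,\zeta)$ and $\kappa$ is sufficiently large, then (a) holds with the factor $\chi^2\kappa^{-1/2+\zeta}$.

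(c) Let $\nabla^2f$ be Lipschitz continuous and $m=50(d+1)$. In cycle $t$, use the threshold $\kappa_t=\min(\kappa,1/|\nabla f(z_t)|)$. Then, from a neighbourhood of $x^*$ that is independent of $\kappa$, the optimality falls below any $\mathrm{tol}\le1/16$ within
$$
O\left(d\,\log\log\frac1{\mathrm{tol}}+d\,\frac{\log(1/\mathrm{tol})}{\log\kappa}\right)
$$
evaluations. The implied constant is absolute.

*Proof.* By Eq. (15), $|z_t-x^*|\le\Delta_t$, so $x^*\in B_t$. Suppose that Eq. (15) holds on $B_t$ and that $\nabla^2f$ varies there by at most $L\kappa^{-1/2}$. Using the invariance from Section 3.3, replace $f$ by
$$
\hat f(x)=\frac{f(z_t+\Delta_tx)-f(z_t)}{L\Delta_t^2}.
$$
Then $\mathsf I/\chi\preceq\nabla^2\hat f\preceq\mathsf I$ and $|\nabla\hat f(0)|=1/\chi$. Assumption 1 holds with $q$ equal to the quadratic Taylor polynomial of $\hat f$ at the origin.

Let $\hat x^*\in B$ be the minimizer of $\hat f$, and let $x=x_{k+1}$ with $k\ge2D$. By Eq. (5),
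$$
\chi^{-1}|x-\hat x^*|^2\le\nabla\hat f(x)\cdot(x-\hat x^*)\le\nabla(\hat f-\mu_k)(x)\cdot(x-\hat x^*)\le\varepsilon_k|x-\hat x^*| .
$$
Hence $|\nabla\hat f(x)|\le\chi\varepsilon_k=\chi^2\varepsilon_k|\nabla\hat f(0)|$. Theorems 1 and 2, applied to the initial part of the cycle, give the factors in (a) and (b).

Enlarge $\kappa_0$ so that $\kappa_0\ge(2\chi)^{800}$. The radii $\Delta_t$ then decrease, and $B_t$ lies within $2\Delta_0$ of $x^*$. By continuity of the Hessian, the supposition made above holds in every cycle if $\Delta_0$ is small. For a quadratic it always holds. This proves (a) and (b).

For (c), write $g_t=|\nabla f(z_t)|$. The Hessian varies by $O(g_t)$ on $B_t$. For small $g_t$ this is at most $Lg_t^{1/2}\le L\kappa_t^{-1/2}$, and also $\kappa_t\ge\kappa_0$. Therefore
$$
g_{t+1}\le\kappa_t^{-1/400}g_t=\max\big(g_t^{1+1/400},\ \kappa^{-1/400}g_t\big).
$$
Counting the cycles in the two regimes gives the two terms of the bound. ∎

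If Eq. (15) holds on all of $\mathbb R^d$, the optimizer can be made globally convergent by selecting $x_2=z_t-\nabla f(z_t)/L$ in step 2. This point multiplies the optimality by at most $1-1/\chi$, so the neighbourhood in Theorem 3 is eventually reached.

### 6.2 Unconstrained selection of the hyperparameters

In [10] the likelihood is maximized over all $\gamma>0$. The results above extend to that case if each cycle starts with a coordinate stencil.

**Proposition 2.** Let Assumption 1 hold with $p=2$, and let $\nabla^2f\succeq\mathsf I/\chi$ on $B$. Suppose that the first $2d+1$ points are $0,\pm\mathbf e_1,\dots,\pm\mathbf e_d$. There is $A=A(d,m,\chi)$ such that, for $2d+1\le n\le m$, the function $\ell_n$ attains its minimum over $(0,\infty)^d$, and all its minimizers lie in $\mathcal G_A$.

*Proof.* See Section A.3. ∎

With the initial points $z_t$ and $z_t\pm\Delta_t\mathbf e_i$, Theorem 3 therefore holds with no constraint on $\gamma$. The cycle lengths and exponents are unchanged. The threshold $\kappa_0$ still depends only on $d$ and $\chi$, but we no longer claim that it is polynomial.

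### 6.3 Sharpness

**Theorem 4.** Let $A=1$, $n_0=1$ and $\Lambda L>1$, and fix $d$ and $m$.

(a) If $m\le d$, there are a quadratic satisfying Eq. (15), a point $z_0$, and $c>0$ such that, for every $\kappa$, some run of Algorithm 1 has $|\nabla f(z_1)|\ge c|\nabla f(z_0)|>0$.

(b) Let $m\ge2$ and $\zeta\in(0,1/2)$. There is $c>0$ such that, for every large $\kappa$, some quadratic satisfying Eq. (15) has a run with
$$
|\nabla f(z_{t+1})|\ge c\,\kappa^{-1/2-\zeta}|\nabla f(z_t)|>0\qquad\text{for all }t .
$$
In this run, every $x_{n+1}$ is a local minimizer of $\mu_n$.

*Proof.* Part (a) is the classical Krylov argument [12]. Let $z_0=0$, and let the Hessian $\mathsf H$ be diagonal with distinct entries. Let $g=\nabla f(0)$ have no zero entry, and put $\mathcal K_n=\operatorname{span}(g,\dots,\mathsf H^{n-1}g)$.

If $x_1,\dots,x_n\in\mathcal K_{n-1}$, then these points and their gradients lie in $\mathcal K_n$. Since the kernel is isotropic, $\mu_n$ is invariant under reflection in $\mathcal K_n$. A minimizer of $\mu_n$ on $B_0\cap\mathcal K_n$ thus satisfies Eq. (5). There is consequently a run whose first cycle stays in $\mathcal K_{d-1}$. The minimizer $-\mathsf H^{-1}g$ is at a positive distance from this subspace, because $g,\dots,\mathsf H^{d-1}g$ are linearly independent.

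The proof of (b) is in Section A.4. ∎

In the setting of Theorem 4, let $\rho_m(\kappa)$ be the supremum of $|\nabla f(z_1)|/|\nabla f(z_0)|$ over all quadratics satisfying Eq. (15), all starting points, and all runs. Define the exponent gained in one cycle by
$$
E_m=\liminf_{\kappa\to\infty}\frac{\log(1/\rho_m(\kappa))}{\log\kappa}.
$$

**Corollary 1.** We have
$$
\lim_{m\to\infty}E_m=\frac12,\qquad\frac{10^{-4}}{d+1}\le\sup_m\frac{E_m}m\le\frac1{2(d+1)} .
$$
The same holds with the limit superior in the definition of $E_m$.

*Proof.* Theorem 3 gives $E_{50D}\ge1/200$, and $E_m\ge1/2-\zeta$ for large $m$. Theorem 4 gives $E_m=0$ for $m\le d$, and $E_m\le1/2$ for all $m$. ∎

## 7 Conclusions

A bounded condition number does not prevent a gradient-enhanced Bayesian optimizer from converging deeply. The preconditioner makes the surrogate and its likelihood scale invariant. Maximum likelihood then produces an accurate gradient prediction within $O(d)$ steps, whatever the geometry of the points. The number of digits gained per evaluation is proportional to $(\log\kappa)/d$, as summarized in Table 1.

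**Table 1.** Worst-case exponent of $\kappa$ gained in one cycle.

| Cycle length | Exponent $E_m$ | Source |
|---|---|---|
| $m\le d$ | $0$ | Theorem 4(a) |
| $m\ge50(d+1)$ | at least $1/200$ | Theorem 3(a) |
| any $m$ | at most $1/2$ | Theorem 4(b) |
| $m\to\infty$ | tends to $1/2$ | Corollary 1 |

The results also support the use of local data in [11]. For a fixed budget and large $\kappa$, a single cycle that keeps every point cannot guarantee an exponent above $1/2$. Splitting the budget into cycles gives an exponent that grows in proportion to the budget.

The analysis assumes the Gaussian kernel, exact arithmetic, a global maximizer of the likelihood, and a known lower bound on the curvature. The trust region and data selection in Algorithm 1 differ from the implementations in [10, 11]. The constants have not been optimized, and $C_A$ is far too large to certify a computation in double precision. Realistic constants and the extension to Matérn kernels remain open.

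## A Proofs

### A.1 Proof for Lemma 1

We first treat $\pi=1$. For function values alone, this case is equivalent to the bound of [20]. In the RKHS of the kernel $k_\gamma^{1/2}$, let $(b_l)$ be an orthonormal basis of the span of the functions $k_\gamma^{1/2}(\cdot,x_j)$. Put $h_1=\sum_lb_l^2$.

Bessel's inequality gives $h_1\le1$ everywhere, with equality at each $x_j$. Hence $\nabla h_1(x_j)=0$. Moreover, $h_1$ is the restriction of $\sum_lb_l\otimes b_l$ to the diagonal, so $\|h_1\|\le\sqrt m$. This argument also allows entries of $\gamma$ to be zero.

It remains to show that multiplication by the $i$-th coordinate increases the norm needed to match the data by a factor of at most $N(1+1/\gamma_i)$, where $N=mD$. By Eq. (6), we may work in $\mathcal F_1$ with the variable $y=\Gamma x$. Let $V$ be the span of the representers of the values and gradients, namely $e^{y\cdot\Gamma x_j}$ and $y_le^{y\cdot\Gamma x_j}$. Let $\Pi$ be the orthogonal projection onto $V$.

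The derivative $\partial/\partial y_i$ maps $V$ into itself. Denote its restriction by $Y$. By the product rule, the functional represented by $v\in V$ takes the value $\langle F,Yv\rangle$ at $y_iF$. Therefore $Y^*\Pi F$ has the same data as $y_iF$, and it suffices to show that $\|Y\|\le N(1+\gamma_i)$.

For $v\in V$, Eq. (6) gives
$$
\|Y^*v\|_1^2=\|\Pi(y_iv)\|_1^2\le\|y_iv\|_1^2=\|v\|_1^2+\|Yv\|_1^2 .
$$
The eigenvalues of $Y$ are the $i$-th entries of the vectors $\Gamma x_j$, so they lie in $[-\gamma_i,\gamma_i]$. Select an orthonormal basis of $V$ in which $Y$ is upper triangular. Summing the last inequality over the first $j$ basis vectors gives
$$
\sum_{l\le j<l'}Y_{ll'}^2\le j .
$$
The off-diagonal part of row $j$ thus has squared norm at most $j$. Since $\dim V\le N$, we obtain $\|Y\|^2\le N\gamma_i^2+N^2$. Applying this bound repeatedly to $h_1$ and summing over the monomials proves the lemma. ∎

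### A.2 Proof for Lemma 2

With the tensors $M_j=\lambda(x^{\otimes j})$, the expansion of $e^{sx\cdot y}$ gives
$$
\|\lambda\|_s^2=\sum_{j\ge0}\frac{s^j|M_j|^2}{j!}.
$$
For (b), split this sum at $j=r$. The tail is bounded using $|M_j|^2\le m|c|^2$ and $\sum_{j>r}s^j/j!\le\varrho^{-r}e^{\varrho s}$.

For (a), list the points as $y_1,\dots,y_\nu$, with each point appearing twice if derivatives are involved. We expand $x^{\otimes j}$ in Newton form, passing through its factors from left to right. If a term already contains the differences $x-y_1,\dots,x-y_l$ with $l<\nu$, we split its next factor as $y_{l+1}+(x-y_{l+1})$. Terms that collect all $\nu$ differences are annihilated by $\lambda$.

For each $l<\nu$ there remain $\binom jl$ terms with $l$ differences. Their other factors are fixed vectors in $B$. Expanding the differences gives
$$
|M_j|\le\sum_l\binom jl2^l\max_{i<\nu}|M_i|\le3^j|M_{i_0}|,
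$$
where $i_0<\nu$ attains the maximum. Consequently
$$
\sum_{j\ge\nu}\frac{s^j|M_j|^2}{j!}\le|M_{i_0}|^2\sum_{j\ge i_0}\frac{(9s)^j}{j!}\le e^{9s}\frac{(9s)^{i_0}|M_{i_0}|^2}{i_0!}.
$$
It follows that $\|\lambda\|_s^2\le2e^{9s}\sum_{i<\nu}(9s)^i|M_i|^2/i!$. Comparing term by term with $\|\lambda\|_{s'}^2$ proves (a). ∎

### A.3 Proof for Proposition 2

In this proof $Z$ is taken with $A=1$. Let $\gamma$ be arbitrary, put $\gamma_0=\min(\underline\gamma,1)$, and write $Q=Q_n(\gamma)$.

Eq. (2) gives $|f(x_j)-\beta|\le Z\sqrt Q$. Since $f(\mathbf e_1)+f(-\mathbf e_1)-2f(0)\ge1/\chi$, we have $Q\ge1/Z$. Next, $|\partial_i^2h|\le\sqrt3\,\gamma_i^2\|h\|$, so for every $i$
$$
\frac1\chi\le\partial_if(\mathbf e_i)-\partial_if(0)\le\big(\sqrt3\,\gamma_i^2+2\gamma_i\sqrt{\eta_n}\big)\sqrt Q. \tag{16}
$$
Together these bounds give $Q\ge\min(\gamma_0^{-4},\kappa\gamma_0^{-2})/Z$. On the other hand, Eq. (8) and the choice $\beta=0$, $h=0$ in Eq. (2) give $Q_n(\gamma_0\mathbf 1)\le Z\min(\gamma_0^{-4},\kappa\gamma_0^{-2})$. Hence $Q_n(\gamma_0\mathbf 1)\le ZQ$.

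Now factor $k_\gamma=k_{\gamma_0\mathbf 1}k_{\gamma'}$, where $(\gamma_i')^2=\gamma_i^2-\gamma_0^2$. Let $h_1$ be the function from Section A.1 for $k_{\gamma'}$. Multiplication by $h_1$ preserves the data, and it maps $\mathcal H_{\gamma_0\mathbf 1}$ into $\mathcal H_\gamma$ with norm at most $\sqrt m$. The matrix $\mathsf M=\mathsf K_n+\eta_n\mathsf P^2$ therefore satisfies
$$
\mathsf M(\gamma)\succeq\mathsf M(\gamma_0\mathbf 1)/m .
$$
All generalized eigenvalues of this pair are thus at least $1/m$. Comparing diagonal entries shows that the largest is at least $(\bar\gamma/\gamma_0)^2$. By Eq. (3),
$$
\ell_n(\gamma)\ge\ell_n(\gamma_0\mathbf 1)+2\log(\bar\gamma/\gamma_0)-mD\log Z .
$$
With $A=Z^{mD}$, every $\gamma\notin\mathcal G_A$ has a strictly larger value of $\ell_n$ than $\gamma_0\mathbf 1\in\mathcal G_A$. The minimum over $\mathcal G_A$ is attained, which completes the proof. ∎

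### A.4 Proof for Theorem 4(b)

Let $\tau=\kappa^{-1/2-\zeta}$, and take the quadratic with Hessian $\mathsf I/(\Lambda(1-\tau))$. After scaling and an orthogonal change of variables, every cycle is the same problem on $B$:
$$
f(x)=\tfrac12|x-x^*|^2,\qquad x^*=(1-\tau)\mathbf e_1,\qquad x_1=0 .
$$
It suffices to construct one cycle in which $|x_j-x^*|\ge c\tau$ for all $j$. In this proof, constants may depend on $d$ and $m$, limits refer to $\kappa\to\infty$, and $\gamma\in(0,1]$ is a scalar. We put $s=\gamma^2$.

For $n=1$, $\ell_1$ equals $-2\log\gamma$ plus a constant, so $\gamma=1$. The posterior mean is
$$
\mu_1(x)=f(0)+\frac{\nabla f(0)\cdot x}{1+\eta_1}\,e^{-|x|^2/2},
$$
which is minimized at $x_2=\mathbf e_1$.

We proceed by induction. Suppose that $x_j=x^*+\tau\xi_j\mathbf e_1$ for $2\le j\le n$, where $\xi_j=O(1)$ and the mean $\bar\xi$ of the $\xi_j$ is at least $c$. This holds for $n=2$, with $\xi_2=1$.

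*Step 1: the maximum likelihood value of $\gamma$ is bounded away from zero.* Splitting the observations at $0$ and $\mathbf e_1$ into even and odd parts gives
$$
\det\tilde{\mathsf K}_2=(1-e^{-s})^{d-1}\big[(1-e^{-s})^2-s^2e^{-s}\big]\ge cs^{d+3}.
$$
Eq. (16) with $i=1$ gives $Q_n\ge c\min(\gamma^{-4},\kappa\gamma^{-2})$. The Schur complement of each later point in $\tilde{\mathsf K}_n+\eta_n\mathsf I$ is at least $\mathsf I/\kappa$. For $\gamma\ge\kappa^{-1/2}$ we thus have
$$
\ell_n(\gamma)\ge\big[2n(d+2)-2(d+3)\big]\log(1/\gamma)-(n-2)DT-O(1),
$$
and the bracket is positive. For $\gamma<\kappa^{-1/2}$, the bound $\tilde{\mathsf K}_n+\eta_n\mathsf I\succeq\mathsf I/\kappa$ gives $\ell_n(\gamma)\ge nT-O(1)$.

At $\gamma=1$ we have $Q_n=O(1)$ by Eq. (8). Predicting each later observation by the one at $x_2$ bounds its Schur complement by $O(\tau^2+\eta_n)=O(1/\kappa)$. Hence $\ell_n(1)\le-(n-2)DT+O(1)$. It follows that $\gamma^{(n)}\ge c$.

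*Step 2: the surrogate does not resolve the cluster.* Let $\Phi(x)$ be the vector of representers of the value and scaled gradient at $x$. The minimizer in Eq. (2) is
$$
h=\sum_j\omega_j\cdot\Phi(x_j),\qquad\omega_j=\eta_n^{-1}J_j(f-\mu_n),
$$
and the first entries of the $\omega_j$ sum to zero. Since $Q_n=O(1)$, we have $\|h\|=O(1)$ and $|\omega_j|=O(\sqrt\kappa)$. With $\omega'=\sum_{j\ge2}\omega_j$,
$$
\|h-\omega_1\cdot\Phi(0)-\omega'\cdot\Phi(\mathbf e_1)\|=O(\tau\sqrt\kappa)=o(1).
$$
By Step 1, $\tilde{\mathsf K}_2^{-1}$ is bounded, so $\omega'=O(1)$. This means that
$$
\sum_{j\ge2}\partial_1(f-\mu_n)(x_j)=O(1/\kappa)=o(\tau). \tag{17}
$$
Moreover, $(\beta,\omega_1,\omega')$ solves, up to $o(1)$, the nugget-free equations for the function $\frac12|x-\mathbf e_1|^2$ at the points $0$ and $\mathbf e_1$. Thus $\mu_n$ differs by $o(1)$ in $C^2$ from the solution of this two-point problem.

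*Step 3: the two-point surrogate has the wrong curvature.* With $\phi(x)=e^{-sx^2/2}$, its restriction to the first axis is
$$
\beta_0+a_1[\phi(x-1)-\phi(x)]+(a_2+a_3)s(x-1)\phi(x-1)+(a_2-a_3)sx\,\phi(x).
$$
Put $u=s/2\in(0,1/2]$. The interpolation conditions are
$$
\begin{aligned}
a_1(1-e^{-u})+a_2se^{-u}&=-\tfrac14, &\qquad a_1se^{-u}+a_2s\big(1+(1-s)e^{-u}\big)&=-\tfrac12,\\
\beta_0-a_3se^{-u}&=\tfrac14, & a_3s\big(1-(1-s)e^{-u}\big)&=\tfrac12 .
\end{aligned}
$$
In particular, $\beta_0>1/4$. The second derivative at $x=1$ is
$$
H=\frac{3s}4+a_2s^2(1-e^{-u})+a_3s^2(3-s)e^{-u}=\frac u2(3-R)+\frac{u(3-2u)}{e^u-1+2u},
$$
where
$$
R=\frac{(e^u-1-u)(1-e^{-u})}{\sinh u-u}.
$$
For $0<u\le1/2$, the Taylor series give
$$
\frac{u^2}2\le e^u-1-u\le\frac{u^2/2}{1-u/3},\qquad
\frac{3u}4\le1-e^{-u}\le u\Big(1-\frac u3\Big),\qquad
\frac{u^3}6\le\sinh u-u\le\frac{3u^3}{16}.
$$
Hence $2\le R\le3$. The last term of $H$ lies between $(3-2u)/(3+u)$ and $1-2u/3$. Therefore
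$$
\tfrac47\le H\le1-\tfrac u6\le1-c .
$$

*Step 4: the next point.* By Eq. (17) and Steps 2 and 3, for bounded $\xi$,
$$
\partial_1\mu_n(x^*+\tau\xi\mathbf e_1)=\tau\big[\bar\xi+H(\xi-\bar\xi)+o(1)\big].
$$
Along the axis, $\mu_n$ thus has a local minimum at $x_{n+1}=x^*+\tau\xi_{n+1}\mathbf e_1$, where
$$
\xi_{n+1}=(1-1/H)\bar\xi+o(1),\qquad-\tfrac34\bar\xi-o(1)\le\xi_{n+1}\le-c .
$$
This point lies inside $B$. By symmetry, $\mu_n-\beta$ is its restriction to the axis multiplied by a Gaussian in the other variables. It is negative at $x_{n+1}$, because $\beta_0>1/4$. The point is therefore a local minimizer in $\mathbb R^d$.

Finally, the new mean is at least $(n-1-\frac34)\bar\xi/n-o(1)\ge\bar\xi/8-o(1)$. The induction continues up to $n=m$, and every $|\xi_j|$ is bounded below by a positive constant. ∎
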